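# The Limits of Hidden Convexity in Multistage Distributionally Robust Optimization under Distorted Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Li and Mao showed that a two-stage moment-robust problem with uncertain costs keeps its value when a non-convex distortion function is replaced by its convex envelope. We determine how much of this hidden convexity survives when the costs are revealed over $T\ge2$ periods. We assume a nonnegative convex-concave cost, a compact convex support, a known mean and strictly feasible convex moment bounds, and we evaluate the risk of the total cost at the outset. The envelope is exact for all such problems if and only if the distortion is convex or its envelope is that of Conditional Value-at-Risk. For every other distortion it fails in a three-stage linear problem. We then prove that the envelope overstates the optimal value by a factor of at most $C_TM^{1-1/T}$. Here $C_T$ depends only on $T$, and $M$ bounds the factor by which a positive tail weight grows across an interval of non-convexity. A purchasing problem under GlueVaR has a factor of at least $M^{1-1/T}/(2T)$, so the exponent is sharp for every horizon.

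**Keywords:** Distributionally robust optimization, distortion risk measure, convex envelope, multistage optimization, lower bound.

## 1 Introduction

A decision maker who knows only the support and a few moments of a random vector can guard against every distribution consistent with them. If the attitude towards risk follows the dual theory of Yaari (1987), the resulting problem is

$$\min_{w\in\mathcal W}\ \sup_{F\in\mathcal F}\ \rho_h(f(w,X)),\tag{1.1}$$

where $\mathcal F$ is the ambiguity set and $\rho_h$ is the expectation distorted by $h$. Many useful distortions are not convex. Examples are Value-at-Risk (VaR), the GlueVaR of Belles-Sampera et al. (2014), and the inverse S-shaped functions of Tversky and Kahneman (1992).

Cai, Li and Mao (2020, Theorem 3.4) found that ambiguity removes this non-convexity. If $f$ is concave in $X$, and $\mathcal F$ is given by a mean, a convex support and convex moment bounds, then $h$ can be replaced in (1.1) by its convex envelope $h_{\rm cx}$. Their leading application is two-stage programming with uncertain costs, in which all uncertainty is revealed at once.

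Costs are often revealed gradually, with decisions in between. One then solves

$$V(h)=\inf_{\pi}\ \sup_{F\in\mathcal F}\ \rho_h(f(\pi(X),X)),\tag{1.2}$$

where $X=(X_1,\dots,X_T)$ and the policy $\pi$ uses only past observations. The loss of a policy need not be concave, so the theorem above does not apply. This alone does not separate $V(h)$ from $V(h_{\rm cx})$, because an adversary who controls the distribution may be able to make the observations useless.

Earlier work on envelopes concerns static problems. The equality of worst-case VaR and worst-case Conditional Value-at-Risk (CVaR) for concave losses appears in Zymler et al. (2013), and Delage et al. (2014) treat risk-neutral cost uncertainty. Pesenti et al. (2020) explain envelope identities through closedness of the ambiguity set under concentration. Jin et al. (2025) and Liu et al. (2026) study divergence and Wasserstein sets, where direct convexification can fail. We keep a class of ambiguity sets for which the static identity holds, and change only the timing of information. Formulations such as (1.2) have been studied from the viewpoint of time consistency by Xin and Goldberg (2021) and Pichler and Shapiro (2021). We know of no earlier comparison of $V(h)$ with $V(h_{\rm cx})$.

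We prove two main results under Assumption 2.1 below.

First, for each $T\ge2$, the envelope is always exact precisely when $h$ is convex or $h_{\rm cx}$ is a CVaR distortion (Theorem 3.2). Hidden convexity therefore survives for VaR and Range VaR. It fails for the Tversky–Kahneman distortion as soon as there are three stages.

Second, we find the sharp order of the error (Theorem 3.3). Among distortions whose non-convexity index (2.2) is at most $M$, the worst ratio $V(h_{\rm cx})/V(h)$ is

$$M^{1-1/T}$$

up to factors depending only on $T$. The exponent vanishes at $T=1$, in agreement with the two-stage theorem. With three stages the error is already of order $\sqrt M$.

Two known ideas lie behind our examples. An informed adversary may conceal information by pooling, as in Aumann and Maschler (1995). A decision maker who distorts probabilities may profit from stopping a fair game, as in Barberis (2012) and Xu and Zhou (2013).

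Section 2 sets up the model. Section 3 gives the main results, and Section 4 constructs the lower bound. Section 5 concludes. The longer proofs are in Section 6.

## 2 Multistage Problems and Their Representations

A distortion is a nondecreasing $h:[0,1]\to[0,1]$ with $h(0)=h(0+)=0$ and $h(1)=h(1-)=1$. We work with the tail weights

$$g(u)=1-h(1-u),\qquad \hat g(u)=1-h_{\rm cx}(1-u),$$

both extended by $1$ for $u>1$. Thus $\hat g$ is the least concave majorant of $g$, and for a bounded loss $L\ge0$,

$$\rho_h(L)=\int_0^\infty g(\mathbb P(L>y))\,dy.\tag{2.1}$$

For each $s\in(0,1)$, the affine function $u\mapsto g(s)+(1-g(s))u/s$ dominates $g$ on $[0,1]$. It follows that $\hat g$ is continuous, and that $\hat g(u)<1$ whenever $g(u+)<1$.

A *gap* is a component $(a,b)$ of the open set $\{u\in(0,1):g(u+)<\hat g(u)\}$. The majorant is affine on each gap, since otherwise it could be lowered to a short chord. There are no gaps exactly when $h$ is convex. Define

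$$M(h)=\sup\Big\{\frac{\hat g(b)}{\hat g(a)}:\ (a,b)\text{ is a gap with }a>0\Big\},\tag{2.2}$$

with $M(h)=1$ if there is no such gap. This index is finite whenever there are finitely many gaps.

We say that $h$ has a *CVaR envelope* if $\hat g(u)=\min\{u/b,1\}$ for some $b\in(0,1]$. This covers VaR, Range VaR and all concave $h$.

**Example 2.1.** (GlueVaR) Let $\rho_h=(1-\theta)\mathrm{VaR}_\alpha+\theta\,\mathrm{CVaR}_\beta$, where $\alpha,\beta,\theta\in(0,1)$ and $1-\beta<\theta(1-\alpha)$. The only gap is $(1-\beta,1-\alpha)$. On it $g=\theta$, and $M(h)=1/\theta$.

We now specify the *instances* of (1.2). A decision is a vector of blocks $w=(w_0,\dots,w_T)$, so there are $T+1$ stages.

**Assumption 2.1.** The sets $\mathcal W$ and $G$ are compact, convex and finite-dimensional. The cost $f:\mathcal W\times G\to[0,\infty)$ is continuous, convex in $w$ and concave in $x$. The ambiguity set is

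$$\mathcal F=\{F\text{ on }G:\ \mathbb E_F[X]=m,\ \ \mathbb E_F[\psi(X)]\le0\text{ for all }\psi\in\mathcal G\}.$$

Here $m$ is in the relative interior of $G$. The family $\mathcal G$, possibly empty, consists of convex functions with a common Lipschitz constant on $G$ and $\sup_{\psi\in\mathcal G}\psi(m)<0$.

A positive definite upper bound on the covariance is of this form. An instance is *linear* if $\mathcal W$ and $G$ are polytopes, $\mathcal G$ is empty, and $f$ is affine in each argument.

A policy is a Borel map $\pi:G\to\mathcal W$ whose block $\pi_t$ depends only on $x_1,\dots,x_t$. Its loss is $L_\pi(x)=f(\pi(x),x)$. Always $V(h)\le V(h_{\rm cx})$. Let $\Gamma_T(h)$ be the least $\Gamma\ge1$ such that

$$V(h_{\rm cx})\le\Gamma\,V(h)$$

for all instances with $T$ periods, or $\infty$ if there is none. For $T=1$, minimizing over $w_1$ leaves a concave loss. The theorem of Cai, Li and Mao therefore gives $\Gamma_1(h)=1$ for every $h$.

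Call a random variable $D\ge0$ with $\mathbb E[D]=1$ a *density*. The next observation is a form of Lemma 6.3 of Cai, Li and Mao (2020).

**Lemma 2.1.** *Let the law of $X$ belong to $\mathcal F$. Let $D_i$ be finitely many densities and $p_i\ge0$ numbers with $\sum_ip_iD_i\le1$. Then some $F\in\mathcal F$ satisfies $F\ge\sum_ip_i\,\delta_{\mathbb E[D_iX]}$.*

*Proof.* Write $1-\sum_ip_iD_i=p_0D_0$ with $D_0$ a density, and add mass $p_0$ at $\mathbb E[D_0X]$. The mean is then $m$. The other constraints follow from Jensen's inequality. $\square$

Call a density $Z$ a *weight* if

$$\mathbb E[\varphi Z]\le\hat g(\mathbb E[\varphi])\quad\text{for all random variables }0\le\varphi\le1.\tag{2.3}$$

For $U$ uniform on $(0,1)$, every conditional expectation of $\hat g'(U)$ is a weight. On a finite probability space, $\rho_{h_{\rm cx}}(L)$ is the maximum of $\mathbb E[ZL]$ over weights. Indeed, (2.1) and (2.3) give one inequality, and equality holds when $Z=\mathbb E[\hat g'(U)\mid L]$ and $L$ is decreasing in $U$.

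**Lemma 2.2.** *For every $\delta>0$ there are a finitely supported $X$ with law in $\mathcal F$ and a weight $Z$, which is a function of $X$, such that*

$$\mathbb E[Zf(w,X)]\ge V(h_{\rm cx})-\delta$$

*for every $\mathcal W$-valued $w$ adapted to $X_1,\dots,X_T$.*

This is a minimax statement, proved in Section 6.1.

## 3 Accuracy of the Convex Envelope

### 3.1 The Case of a CVaR Envelope

The positive case follows from the familiar correspondence between CVaR and uncertainty sets (see Natarajan et al. (2009)).

**Proposition 3.1.** *If $h$ has a CVaR envelope, then $V(h)=V(h_{\rm cx})$ in every instance, and a constant policy is optimal for both problems.*

*Proof.* Let $\hat g(u)=\min\{u/b,1\}$. Let $S$ consist of the points $\mathbb E[DX]$, where the law of $X$ is in $\mathcal F$ and $D\le1/b$ is a density. Taking mixtures shows that $S$ is convex.

CVaR is the maximum of $\mathbb E[DL]$ over these densities. By Jensen's inequality and the minimax theorem, some constant policy has worst-case CVaR at most

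$$\min_w\sup_{x\in S}f(w,x)=\sup_{x\in S}\min_wf(w,x).$$

Conversely, take $x\in S$ and $x'=(1-\eta)x+\eta m$ with $\eta\in(0,1)$. By Lemma 2.1, some $F\in\mathcal F$ gives $x'$ a mass $p>b$, or mass $p=1$ if $b=1$. Since $g(p)=1$, we obtain $V(h)\ge\min_wf(w,x')$. Let $\eta\downarrow0$. $\square$

### 3.2 The Case of Three Stages

There is no other non-convex distortion for which the identity extends.

**Theorem 3.2.** *Let $T\ge2$. Then $\Gamma_T(h)=1$ if and only if $h$ is convex or has a CVaR envelope. For every other $h$, there is a three-stage linear instance with a triangular support and one scalar decision in which $V(h)<V(h_{\rm cx})$.*

*Proof.* In view of Proposition 3.1, it suffices to construct the instance. Constant blocks can be appended to it when $T>2$.

Choose $s$ in a gap, so that $\hat g(s)<1$. The function $\hat g$ is not affine on $\{\hat g<1\}$. That set therefore contains a second point of $(0,1)$ with a different supergradient. Order the two points as $u_1>u_2$, with supergradients $0<\phi_1<\phi_2$. Put $\gamma=\phi_2-\phi_1$ and

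$$m=(1-u_1,\ u_1-u_2,\ u_2),\qquad q=(1-\hat g(u_1),\ \hat g(u_1)-\hat g(u_2),\ \hat g(u_2)).$$

Both vectors are positive and are indexed by $0,1,2$. Let $(i,k)=(0,2)$ if $s=u_1$, and $(i,k)=(2,0)$ if $s=u_2$.

The uncertain vector $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ lies in the unit simplex and has mean $m$. The decision maker observes only $\zeta_i$ and chooses $w\in[0,\varepsilon]$, where $\varepsilon=\min\{q_1,\gamma q_k/(2\phi_2)\}$. The cost is

$$f=\zeta_1+2\zeta_2+w\Big(\frac{\zeta_k}{q_k}-\frac{\zeta_1}{q_1}\Big)\ge0.$$

Let $v=q_1+2q_2$. Give vertex $j$ probability $m_j$ and weight $Z=q_j/m_j$. Every policy makes the same choice at vertices $1$ and $k$, so $\mathbb E[Zf]=v$. Hence $V(h_{\rm cx})\ge v$.

Now take the policy $w=\varepsilon\zeta_i$. Its loss is

$$L=\zeta_1+2\zeta_2+\varepsilon\zeta_0\zeta_2/q_k-\varepsilon\zeta_i\zeta_1/q_1.$$

The function $\chi(y)=\phi_1y+\gamma(y-1)_+$ satisfies

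$$\chi(\zeta_1+2\zeta_2)=\sum_j\zeta_j\chi(j)-\gamma\min\{\zeta_0,\zeta_2\}.$$

Its slopes lie in $[\phi_1,\phi_2]$. With $c=\min\{\gamma/2,\phi_1\varepsilon/q_1\}$ we get

$$\chi(L)\le\sum_j\zeta_j\chi(j)-c\,\zeta_i(1-\zeta_i).$$

In particular, $L\le2$. For $j=1,2$, integrate the inequality $\hat g(\mathbb P(L>y))\le\hat g(u_j)+\phi_j(\mathbb P(L>y)-u_j)$ over $y\in(j-1,j)$. Since $\sum_jm_j\chi(j)=\phi_1u_1+\phi_2u_2$, every $F\in\mathcal F$ satisfies

$$\rho_h(L)\le\rho_{h_{\rm cx}}(L)\le v-c\,\mathbb E_F[\zeta_i(1-\zeta_i)].\tag{3.1}$$

Suppose that $\rho_h(L)\to v$ along a sequence $F_n$, which we may take to converge weakly. By (3.1), $\zeta_i\in\{0,1\}$ under the limit. If $i=0$, then $L=0$ with probability $1-u_1$, and otherwise $L\ge1$. If $i=2$, then $L=2$ with probability $u_2$, and otherwise $L\le1$.

In both cases $F_n(L>y)\to s$ for all $y$ in an open interval of length one. Fatou's lemma gives

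$$\liminf_n\big(\rho_{h_{\rm cx}}(L)-\rho_h(L)\big)\ge\hat g(s)-g(s+)>0.$$

This contradicts (3.1). Hence $V(h)<v$. $\square$

### 3.3 The Case of a General Horizon

Although exactness is lost, ambiguity still limits the error.

**Theorem 3.3.** *For each $T\ge2$ there is a constant $C_T$ such that every distortion with $M(h)<\infty$ satisfies*

$$\Gamma_T(h)\le C_T\,M(h)^{1-1/T}.\tag{3.2}$$

*Conversely, for every $M>1$ there are a GlueVaR distortion with $M(h)=M$ and a linear instance with $T$ periods in which*

$$V(h_{\rm cx})=1,\qquad V(h)\le 2T\,M^{-(1-1/T)}.\tag{3.3}$$

We prove (3.3) in Section 4 and (3.2) in Sections 6.2 and 6.3.

The idea behind (3.2) is as follows. In a static problem, the adversary averages scenarios until their probabilities leave the gaps. With several periods, averaging changes the observations and hence the decisions. We therefore modify the distribution one period at a time. At each date, selected scenarios are made less extreme and more likely, by a factor of order at most $\lambda\approx M^{1/T}$. This leaves earlier observations unchanged. Lemma 6.1 shows that one of the $T$ factors can always be saved, which leaves a loss of $\lambda^{T-1}$.

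## 4 A Purchasing Example

A manager must buy one unit over the dates $0,\dots,T$. We choose the prices so that buying immediately is optimal under the envelope. Under the original distortion it is much better to wait, and to buy before the deadline only when the price is high.

**Proposition 4.1.** *Let $T\ge2$. Suppose that $g$ is constant on a gap $(a,b)$ with $a>0$. Put $M=\hat g(b)/\hat g(a)$, and assume $a\le b\,\hat g(a)/(TM)$. Then some linear instance with $T$ periods satisfies (3.3).*

*Proof.* Let $\lambda=M^{1/T}$, and define $m_t$ by $\hat g(m_t)=\lambda^{-t}\hat g(b)$ for $t=1,\dots,T$. Then $m_T=a$, and concavity gives $m_t\le\lambda^{-t}b$.

Let $X$ have mean $m$ and support $\{1\ge x_1\ge\dots\ge x_T\ge0\}$. The prices are $S_0=1$ and $S_t=X_t/\hat g(m_t)$. The purchases satisfy $w_t\ge0$ and $\sum_tw_t=1$, and the cost is $\sum_tw_tS_t$.

Take $X_t=1_{\{U\le m_t\}}$ with $U$ uniform, and $Z=\mathbb E[\hat g'(U)\mid X]$. Under the measure $Z\,d\mathbb P$ the prices form a martingale. Every policy therefore has $\mathbb E[Z\sum_tw_tS_t]=\mathbb E[ZS_T]=1$. Buying at date $0$ costs $1$, so $V(h_{\rm cx})=1$.

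Now buy at the first $t\in\{1,\dots,T-1\}$ with $S_t>T/\hat g(b)$, or at $T$ if there is no such date. Since $S_1\le\lambda/\hat g(b)$ and $S_{t+1}\le\lambda S_t$ for $t\ge1$, the loss satisfies $L\le T\lambda/\hat g(b)$.

Fix any $F\in\mathcal F$. As $\mathbb E[S_t]\le b/\hat g(b)$ for $t\ge1$, Markov's inequality bounds the probability of an early purchase by $(T-1)b/T$. For $y>1/M$ it also gives

$$\mathbb P(S_T>y)<aM/\hat g(a)\le b/T.$$

For these $y$ we have $\mathbb P(L>y)<b$, and so $g(\mathbb P(L>y))\le\hat g(a)$. By (2.1),

$$\rho_h(L)\le\frac1M+\hat g(a)\frac{T\lambda}{\hat g(b)}\le\frac{2T\lambda}{M}.\qquad\square$$

Example 2.1 with $\theta=1/M$ and $1-\beta\le(1-\alpha)\theta^2/T$ meets the hypotheses. This proves (3.3).

The error affects decisions as well as values. If $S_0$ is lowered slightly, every policy that is optimal for the envelope buys at date $0$. Its true risk is then almost $1$, while the bound on $V(h)$ is unchanged.

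**Corollary 4.2.**

*(i) There is a single distortion with $\Gamma_2(h)=\infty$.*

*(ii) For every $K>1$, we have $\sup\{\Gamma_2(h):\hat g\le Kg\}=K$.*

The upper bound in (ii) follows directly from (2.1) and uses no ambiguity. Thus three stages suffice to make this elementary comparison the best possible.

*Proof.* (i) Let $u_0=1$, $u_1=1/2$ and $u_{k+1}=u_k/(2(k+1)(k+1)!)$ for $k\ge1$. Put $g=1/k!$ on $(u_k,u_{k-1}]$.

The chord joining $(u_{k+1},1/(k+1)!)$ to $(u_k,1/k!)$ has slope between $1/(2\,k!\,u_k)$ and $1/(k!\,u_k)$. These slopes increase with $k$, so $\hat g(u_k)=1/k!$. Proposition 4.1 applies to each gap $(u_{k+1},u_k)$ and gives $\Gamma_2(h)\ge\sqrt{k+1}/4$.

(ii) Let $h_0$ be the distortion of Example 2.1, with gap $(a,b)$ and $a=b\theta^2/2$. Use the instance and policy above with $T=2$. Then $\rho_{h_0}(L)\le4\sqrt\theta$. Since $\hat g(u)\le\theta+u/b$ and $L\le S_1+S_2$, also

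$$\rho_{(h_0)_{\rm cx}}(L)\le\theta\sup L+\mathbb E[L]/b\le1+3\sqrt\theta.$$

The distortion $h=(1-1/K)h_0+(h_0)_{\rm cx}/K$ has the same envelope and satisfies $\hat g\le Kg$. Its value is at most $1/K+4\sqrt\theta$. Let $\theta\downarrow0$. $\square$

## 5 Conclusion

Under Assumption 2.1, the envelope identity for a non-convex distortion extends beyond two stages exactly when the envelope is CVaR. In general, its worst error has order $M^{1-1/T}$ for each fixed horizon.

We have not determined the best dependence of the constants on $T$. Our examples use supports that link the periods, and we do not treat stagewise independent uncertainty or a fixed covariance on an unbounded support.

## 6 Appendix

### 6.1 Proof of Lemma 2.2

We use the theorem of Fan (1953): a minimum over a compact convex set commutes with a supremum over a convex set if the payoff is continuous and convex in the first variable and concave in the second.

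The nonanticipative maps $G\to\mathcal W$, measurable or not, form a compact convex set in the product topology. The finitely supported laws of pairs $(X,Z)$, with the law of $X$ in $\mathcal F$ and $Z$ a weight, form a convex set because $\hat g$ is concave. Fan's theorem applies to $\mathbb E[Zf(\pi(X),X)]$. Let $v^*$ be the value and $\tilde\pi$ a minimizer.

A decision adapted to a finitely supported $X$ extends to a nonanticipative map on $G$. Given $x$, take its longest prefix shared with a support point, and use the decisions of a fixed support point with that prefix. We may also replace $Z$ by $\mathbb E[Z\mid X]$. It therefore suffices to prove $V(h_{\rm cx})\le v^*$.

Scan the coordinates in time order, keeping each one that is not, on $G$, an affine function of those already kept. Fix $\eta\in(0,1)$. Define $R(x)$ in the affine hull of $G$ by rounding the kept coordinates of $m+(1-\eta)(x-m)$ to a grid of mesh $\gamma$. For small $\gamma$, the map $R$ is Borel and nonanticipative, and has finite range in $G$.

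Uniformly over $F\in\mathcal F$ and $\psi\in\mathcal G$,

$$\mathbb E_F[R(X)]=m+O(\gamma),\qquad\mathbb E_F[\psi(R(X))]\le\eta\psi(m)+O(\gamma).$$

Mixing in a point of $G$ with probability $O(\gamma)$ restores the mean. For small $\gamma$, the result is a finitely supported member of $\mathcal F$, under which $\rho_{h_{\rm cx}}(L_{\tilde\pi})\le v^*$.

Both $f$ and $\hat g$ are bounded and uniformly continuous. Hence the Borel policy $\tilde\pi\circ R$ has worst-case risk at most $v^*+o(1)$ as first $\gamma\downarrow0$ and then $\eta\downarrow0$. $\square$

### 6.2 Two Lemmas for the Proof of Theorem 3.3

Write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $T$. Let $\lambda$ be the power of two with $M(h)^{1/T}<\lambda\le2M(h)^{1/T}$.

**Lemma 6.1.** *Let $u>0$. If there is a gap $(0,b)$, assume also that $u>b$. Then*

$$\hat g(u/\lambda^{T-1})\le2\max\{g(u),\ g(\lambda u)/\lambda\}.$$

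*Proof.* We may assume $u<1$. Put $s=u/\lambda^{T-1}$. If some $s'\in[s,u)$ lies in no gap, then $\hat g(s)\le g(s'+)\le g(u)$.

Otherwise $[s,u)$ lies in a gap $(a,b)$ with $a>0$. Let $\phi$ be the slope of $\hat g$ there. We have

$$\hat g(s)\le\hat g(a)+\phi s,\qquad\hat g(a)=g(a+)\le g(u),\qquad\phi b\le\hat g(b).$$

If $b\ge\lambda u$, then $\phi s\le\hat g(b)/\lambda^T\le\hat g(a)$. If $b<\lambda u$, then $\phi s\le\hat g(b)/\lambda^{T-1}\le g(\lambda u)/\lambda$. $\square$

Fix a policy $\pi$ and a number $v>0$ with $\sup_F\rho_h(L_\pi)\le v$. Take $(X,Z)$ from Lemma 2.2, and use the support of $X$ as the sample space. Let $\mathbb E_t$ denote conditioning on $X_1,\dots,X_t$. Set

$$c_t=2\cdot4^{T-t},\qquad\eta=\frac1{4c_0},\qquad\varepsilon=\frac{\eta}{4T}.$$

Let $\bar g(u)=g(u)$ for $u\le\eta$, and $\bar g(u)=1$ for $u>\eta$.

A *dilution* is an adapted sequence $(p_t,d_t)_{t=0}^T$ such that

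$$p_0=\tfrac12,\quad d_0=1,\quad p_t\ge0,\quad\mathbb E_t[p_{t+1}]\le p_t,\quad0<d_{t+1}\le d_t,\quad p_td_t\le1.$$

Here $d_t$ shrinks a scenario and $p_t$ rescales its probability. We put $d_{T+1}=0$.

**Lemma 6.2.** *There is a point $x^0\in G$ with the following property. For any dilution, let*

$$X'=(1-\varepsilon)x^0+\varepsilon\sum_{t=0}^T(d_t-d_{t+1})\mathbb E_t[X],\tag{6.1}$$

*and let $L=L_\pi(X')$ and $d\mu=p_T\,d\mathbb P$. Then*

$$\int_0^\infty\bar g(\mu(L>y))\,dy\le2v.$$

*Proof.* If $X$ is constant, take $x^0=m$. Otherwise, let $S$ be the set of densities $D$ with $L_\pi(\mathbb E[DX])>v$. The constant density $1$ is not in the convex hull of $S$, since Lemma 2.1 would then give a distribution with risk greater than $v$.

By separation, there is a nonzero random variable $\xi$ with $\mathbb E[\xi]=0$ and $\mathbb E[D\xi]\ge0$ for all $D\in S$. Scale it so that $\mathbb E[\xi_+]=1$. Put

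$$D^0=1+\tfrac12\big(1_{\{\xi<0\}}-\mathbb P(\xi<0)\big),\qquad x^0=\mathbb E[D^0X].$$

Then $D^0$ is a density, $D^0\le3/2$, and $\mathbb E[D^0\xi]=-1/2$.

Let $A_t(\omega)$ be the atom at date $t$ that contains $\omega$. We have $X'(\omega)=\mathbb E[D^\omega X]$ for the density

$$D^\omega=(1-\varepsilon)D^0+\varepsilon\sum_{t=0}^T(d_t-d_{t+1})(\omega)\frac{1_{A_t(\omega)}}{\mathbb P(A_t(\omega))}.$$

Since $\mathbb E_t[p_T(d_t-d_{t+1})]\le p_td_t\le1$,

$$\sum_\omega\mu(\omega)D^\omega\le\tfrac34+\varepsilon(T+1)\le1.$$

Lemma 2.1 now gives $\int_0^\infty g(\mu(L>y))\,dy\le v$.

Finally, $L(\omega)>v$ implies $\mathbb E[D^\omega\xi]\ge0$, and hence $\varepsilon\sum_{t=1}^Td_t\mathbb E_t[\xi_+]\ge1/4$ at $\omega$. The left side has $\mu$-integral at most $\varepsilon T$. Thus $\mu(L>v)\le\eta$, and replacing $g$ by $\bar g$ adds at most $v$ to the integral. $\square$

### 6.3 Proof of the Upper Bound in Theorem 3.3

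We construct a dilution one date at a time. Block $t$ of (6.1) depends only on $X_1,\dots,X_t$ and $d_0,\dots,d_t$. The same is therefore true of block $t$ of $w=\pi(X')$.

On each atom at date $t$, let $Y_t$ be the minimum of $\mathbb E_t[Zf(w',X)]$ over adapted $\mathcal W$-valued $w'$ with $w'_s=w_s$ for all $s<t$. The variable $Y_{t+1}$ is determined before we choose $(p_{t+1},d_{t+1})$. Whatever the choices,

$$\mathbb E_t[Y_{t+1}]\ge Y_t,\qquad ZL\ge\varepsilon d_TY_T.\tag{6.2}$$

The first inequality follows by pasting minimizers. The second holds because $f$ is nonnegative and concave in $x$, and $X$ has coefficient $\varepsilon d_T$ in (6.1).

By Lemma 2.2, $Y_0\ge V(h_{\rm cx})-\delta$. It suffices to prove $Y_0\lesssim\lambda^{T-1}v$, and we may assume $Y_0>0$.

For random variables $R,p\ge0$, define the decreasing rearrangement

$$R_p^*(u)=\sup\{y\ge0:\mathbb E[p1_{\{R\ge y\}}]\ge u\},\qquad\sup\emptyset=0.$$

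Its integral over $u>0$ is $\mathbb E[pR]$. With $\mathcal D=\{2^k:k\in\mathbb Z\}$, monotonicity gives

$$\mathbb E[pR]\le\sum_{u\in\mathcal D}uR_p^*(u)\le2\,\mathbb E[pR].\tag{6.3}$$

In Steps 1–4 we assume that no gap starts at $0$. For $j=0,1$, define

$$\mathcal U_j=\{u\in\mathcal D:\ \lambda^j\hat g(u/\lambda^{T-1+j})\le2\bar g(u)\}.$$

By Lemma 6.1, each $u\in\mathcal D$ satisfies $\lambda^ju\in\mathcal U_j$ for some $j$. We maintain the following property, in which $j\in\{0,1\}$ may change with $t$:

$$p_t\lesssim\lambda^{t-1+j},\qquad\sum_{u\in\mathcal U_j}u\,(d_tY_t)^*_{p_t}(c_tu)\gtrsim Y_0.\tag{$I_t$}$$

**Step 1. A resetting operation.** Suppose $p_t\lesssim\lambda^t$, and put $R=d_tY_{t+1}$. Let $p'$ be known at date $t+1$, with $0\le p'\le p_t$ and $\mathbb E[p'R]\gtrsim Y_0$. By (6.3), some $j$ satisfies

$$\sum_{u:\,\lambda^ju\in\mathcal U_j}uR^*_{p'}(u)\gtrsim Y_0.\tag{6.4}$$

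Set $r=c_{t+1}\lambda^j$, $p_{t+1}=rp'$ and $d_{t+1}=d_t/r$. The identity $(R/r)^*_{rp'}(ru)=R^*_{p'}(u)/r$ yields $(I_{t+1})$. This extends the dilution provided that

$$r\,\mathbb E_t[p']\le p_t.\tag{6.5}$$

**Step 2. Starting the induction.** Let $u_0=2\eta$, so that $c_0u_0=p_0$. If $u_0\in\mathcal U_1$, then $(I_0)$ holds with $j=1$.

Otherwise $\lambda\hat g(u_0/\lambda^T)>2$, and so $\mathcal U_1\subset(0,u_0)$. Apply Step 1 at $t=0$, with the constant $p'\le p_0/c_1$ for which $\mathbb E[p'Y_1]=p_0Y_0/c_1$.

If $j=0$, then (6.5) holds. If $j=1$, only levels $u<u_0/\lambda$ occur in (6.4). Remove mass from $p'$, starting with the smallest values of $Y_1$, until $\mathbb E[p']=u_0/\lambda$. This preserves (6.4) and ensures (6.5). In either case we obtain $(I_1)$.

**Step 3. The induction step.** Assume $(I_t)$ with $t<T$, and put $K=c_0\lambda$. Call an atom at date $t$ with $Y_t>0$ *slow* if

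$$\mathbb E_t[Y_{t+1}1_{\{Y_{t+1}\le KY_t\}}]\ge Y_t/2,$$

and *fast* otherwise. For all $R,p,p'\ge0$ we have $R^*_{p+p'}(2u)\le\max\{R^*_p(u),R^*_{p'}(u)\}$. Consequently,

$$\sum_{u\in\mathcal U_j}u\,(d_tY_t)^*_{p_t1_B}(c_{t+1}u)\gtrsim Y_0,\tag{6.6}$$

where $B$ is either the union of the slow atoms or the union of the fast atoms.

*Slow case.* Let $H=B\cap\{Y_t/4\le Y_{t+1}\le KY_t\}$, and put $r=4Y_{t+1}/Y_t$ on $H$. Then $1\le r\le4K$, and $\mathbb E_t[r1_H]\ge1$ on $B$. On $H$, set

$$d_{t+1}=d_t/r,\qquad p_{t+1}=p_tr/\mathbb E_t[r1_H].$$

Elsewhere set $d_{t+1}=d_t$ and $p_{t+1}=0$. This extends the dilution. Moreover $\mathbb E_t[p_{t+1}]=p_t1_B$ and $p_{t+1}\le4Kp_t$, and $d_{t+1}Y_{t+1}=d_tY_t/4$ on $H$. Thus (6.6) gives $(I_{t+1})$ with the same $j$.

*Fast case.* Let $H=B\cap\{Y_{t+1}>KY_t\}$. By (6.2), $\mathbb E_t[Y_{t+1}1_H]\ge Y_t/2$ on $B$. Define

$$p'=\frac{p_tY_t1_H}{2\,\mathbb E_t[Y_{t+1}1_H]}$$

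on $B$, and $p'=0$ elsewhere. Then $p'\le p_t$ and $\mathbb E_t[p'Y_{t+1}]=p_tY_t1_B/2$. By (6.3) and (6.6), $\mathbb E[p'd_tY_{t+1}]\gtrsim Y_0$. Also $\mathbb E_t[p']\le p_t/(2K)$, which gives (6.5) for either value of $j$. Step 1 yields $(I_{t+1})$.

**Step 4. The final date.** Write $p=p_T$ and $\kappa=\lambda^{T-1+j}$, so that $p\le C\kappa$ for some $C\ge1$ depending only on $T$. A union bound shows that $(ZL)^*_p(2u)\le Z_p^*(u)L_p^*(u)$. Hence $(I_T)$ and (6.2) give

$$Y_0\lesssim\sum_{u\in\mathcal U_j}uZ_p^*(u)L_p^*(u)=\int_0^\infty\sum_{u\in\mathcal U_j:\,L_p^*(u)>y}uZ_p^*(u)\,dy.\tag{6.7}$$

The integral $\int_0^uZ_p^*$ is the maximum of $\mathbb E[p'Z]$ over $0\le p'\le p$ with $\mathbb E[p']\le u$. Apply (2.3) to $\varphi=p'/(C\kappa)$. For $u\in\mathcal U_j$ this gives

$$\sum_{s\in\mathcal D,\ s\le u}sZ_p^*(s)\le2\int_0^uZ_p^*\le2C\kappa\,\hat g(u/\kappa)\le4C\lambda^{T-1}\bar g(u).$$

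Since $L_p^*(u)>y$ implies $u\le\mu(L>y)$, the integrand in (6.7) is at most $4C\lambda^{T-1}\bar g(\mu(L>y))$. Lemma 6.2 now gives $Y_0\lesssim\lambda^{T-1}v$.

**Step 5. A gap at the origin.** Suppose that $(0,b)$ is a gap, with slope $\phi$. Then $Z\le\phi$ by (2.3). Let $u_1$ be the least element of $\mathcal D$ exceeding $\min\{b,\eta\}$. We have $u_1\le u_0$ and $\bar g(u_1)\ge\phi u_1/2$.

Restrict both sets $\mathcal U_j$ to $[u_1,\infty)$. Every dyadic $u\ge u_1$ still satisfies $\lambda^ju\in\mathcal U_j$ for some $j$, either by Lemma 6.1 or because $\bar g(u)=1$.

Put $y_1=4^{T+2}v/(\varepsilon u_1)$. We claim that every dilution constructed up to a date $t$ satisfies

$$\mathbb E[p_t1_{\{d_tY_t\ge y_1\}}]<u_1.\tag{6.8}$$

If not, complete it using the slow construction with $K=\infty$, for which every atom with $Y_t>0$ is slow. By (6.2), $L\ge\varepsilon4^{-T}y_1/\phi$ on a set of $\mu$-mass at least $u_1$. The integral in Lemma 6.2 is then at least $8v$, a contradiction.

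Two changes to the induction are now needed.

First, in Step 3, discard the atoms with $d_tY_t\ge y_1$ before classifying the rest. Their mass is below $u_1$ and $c_t=4c_{t+1}$, so (6.6) remains valid. Every use of Step 1 now satisfies $\mathbb E_t[p'R]\le p_ty_1$. For the use in Step 2, this holds because (6.8) gives $Y_0<y_1$.

Second, in Step 1 we must bound the contribution of the levels below $u_1$. Consider the auxiliary extension

$$p_{t+1}=p'(R/y_1)1_{\{R\ge y_1\}},\qquad d_{t+1}=d_t/\max\{1,R/y_1\}.$$

It satisfies the conditions for a dilution, so (6.8) gives $\mathbb E[p'R1_{\{R\ge y_1\}}]<u_1y_1$. Therefore

$$\int_0^{u_1}R^*_{p'}\le2u_1y_1\lesssim v.$$

If this integral exceeds $\mathbb E[p'R]/2$, then $Y_0\lesssim v$ and we are done. Otherwise $\sum_{u\in\mathcal D,\,u\ge u_1}uR^*_{p'}(u)\ge\mathbb E[p'R]/2$, so (6.4) holds for the restricted sets. The rest of Steps 1–4 is unchanged.

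In all cases, $V(h_{\rm cx})-\delta\lesssim\lambda^{T-1}v\lesssim M(h)^{1-1/T}v$. Letting $\delta\downarrow0$ and $v\downarrow V(h)$ proves (3.2). $\square$
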